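# Optimal Screening in Large-scale Multiple Two-sample $t$ Tests and the Number of Signals It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ pairs of means are compared, screening on the pooled means can exploit sparsity and improve on the Benjamini–Hochberg method. *How large can the gain be, and when can it be obtained from the data?* We answer this for independent normal populations with a total of $n\ge3$ observations per hypothesis. Our benchmark is an oracle that knows the standardized mean vectors up to the order of their coordinates and may use all screening and test statistics jointly. We construct a screening procedure that controls the false discovery rate and proportion in finite samples, for all means. It attains the power of the oracle once the number of signals exceeds an explicit threshold, whatever the null means are. If $n\gtrsim\log m$ and the signal means are of order $\sqrt{(\log m)/n}$, the threshold is $\sqrt{\log m}$. If $n$ is fixed, it is $m^{1/(n-1)}$. Both thresholds are sharp: below them, the oracle can find almost every signal while a valid procedure finds almost none.

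## 1 Introduction

Consider the hypotheses
$$H_{i0}:\ \mu_{i,1}=\mu_{i,2}\quad\text{versus}\quad H_{i1}:\ \mu_{i,1}\ne\mu_{i,2},\qquad 1\le i\le m,$$
with sample sizes $n_1,n_2$ and $n=n_1+n_2$. The usual way to control the false discovery rate (FDR) is to apply the method of Benjamini and Hochberg (1995), abbreviated B-H, to the Student statistics $T_i$. Liu (2014) observed that this wastes information when the mean vectors $\boldsymbol\mu_1,\boldsymbol\mu_2$ are sparse. His uncorrelated screening (US) procedure divides the hypotheses into two families by a standardized pooled mean $S_i$ and tests each family separately. With $m^\beta$ signals, it can have power tending to one where B-H has power tending to zero.

This raises a question. *How much power can be extracted from the structure of the mean vectors, and can one procedure extract all of it without knowing that structure?*

The closest earlier result is due to Cai, Sun and Wang (2019). Their CARS procedure is asymptotically valid and optimal when the pairs of statistics follow an i.i.d. random mixture model. Xia, Cai and Sun (2020) use several weighted groups and show that the result is asymptotically no worse than B-H. For general covariates, Lei and Fithian (2018) and Ignatiadis and Huber (2021) control the FDR in finite samples. Durand (2019) proves optimality among weighted procedures for a fixed number of groups with non-vanishing signal proportions. Abraham, Castillo and Roquain (2024) find the sharp minimax risk for one sparse sequence. Ignatiadis and Roquain (2026) combine finite-sample validity with oracle power under a parametric hierarchical model for means and variances.

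We put no model on the means, and we use the permutation oracle of Hannan and Robbins (1955) as the benchmark. This is the best procedure for the true means among all that treat the hypotheses symmetrically. Weinstein (2021) describes this oracle for multiple testing and raises the problem of attaining it outside compound decision theory.

In this paper, we give a multilevel uncorrelated screening (MUS) procedure that is valid in finite samples. Suppose that the nonzero standardized differences are bounded away from zero, and that the screening statistics of the $m_1$ signals are centered in $K$ unknown unit intervals of $[-R,R)$, with $R=O(\sqrt n)$. We prove that MUS attains the power of the oracle if
$$m_1\gg K\big\{m^{1/(n-1)}+\log(1+R/K)\big\}.$$
We also prove that this condition is necessary, both for $n\gtrsim\log m$ and for fixed $n$.

The main difficulty is to bound the oracle. Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025) compare permutation oracles with coordinatewise rules, with errors that depend on the range or tails of all parameters. We need an error $o(m_1)$ although $m_1$ may grow very slowly and the null means are arbitrary. We obtain it by combining monotone likelihood ratios with the "clone" argument from the theory of privacy amplification (Feldman, McMillan and Talwar, 2021).

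Section 2 defines the procedure and Section 3 states the results. Section 4 gives examples, Section 5 is a discussion, and Section 6 contains the proofs. We write $\mathcal H_0$ and $\mathcal H_1$ for the sets of true nulls and signals, and $m_1=|\mathcal H_1|$. For a rejection set $\mathcal R$, put
$$V=|\mathcal R\cap\mathcal H_0|,\quad D=|\mathcal R\cap\mathcal H_1|,\quad \mathrm{FDP}=\frac{V}{\max(1,|\mathcal R|)},\quad \mathrm{power}=\frac D{m_1},$$
and $\mathrm{FDR}=\mathsf E\,\mathrm{FDP}$. The level $\alpha\in(0,1)$ is fixed, and $a=\alpha/(1-\alpha)$.

## 2 Multilevel screening-based FDR control procedure

All observations are independent. For coordinate $i$, sample $j$ is drawn from $N(\mu_{i,j},\sigma_{i,j}^2)$ and has mean $\bar X_{i,j}$. We start from the statistics of Liu (2014).

*Case I, unknown variances $\sigma_{i,1}^2=\sigma_{i,2}^2=\sigma_i^2$, with $n\ge3$.* Put $d=n-1$ and let $\hat\sigma_i^2$ be the pooled sample variance. Define
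$$T_i=\sqrt{\frac{n_1n_2}{n}}\,\frac{\bar X_{i,1}-\bar X_{i,2}}{\hat\sigma_i},\qquad S_i=\frac{n_1\bar X_{i,1}+n_2\bar X_{i,2}}{\sqrt n\,\hat\sigma_i}.$$
Let $\delta_i$ and $h_i$, respectively, be the same expressions with $\mu_{i,j},\sigma_i$ in place of $\bar X_{i,j},\hat\sigma_i$. We rescale the pair:
$$(U_i,W_i)=\sqrt{\frac d{d-1+T_i^2}}\,(S_i,T_i)=\frac{(h_i+Z_i,\ \delta_i+Z_i')}{\rho_i},\qquad \rho_i^2=\frac{(\delta_i+Z_i')^2+\chi_i^2}{d}.\tag{1}$$
Here $Z_i,Z_i'\sim N(0,1)$ and $\chi_i^2\sim\chi^2_{d-1}$ are independent. The statistic $U_i$ is the one-sample $t$ statistic of the merged sample. Under $H_{i0}$ it is exactly independent of $T_i$, like the filters of Bourgon, Gentleman and Huber (2010).

*Case II, known variances, not necessarily equal.* With $v_{i,j}=\sigma_{i,j}^2/n_j$, define
$$T_i=\frac{\bar X_{i,1}-\bar X_{i,2}}{\sqrt{v_{i,1}+v_{i,2}}},\qquad S_i=\frac{\bar X_{i,1}/v_{i,1}+\bar X_{i,2}/v_{i,2}}{\sqrt{1/v_{i,1}+1/v_{i,2}}}.$$
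Put $\delta_i=\mathsf ET_i$, $h_i=\mathsf ES_i$, $d=\infty$, $\rho_i=1$ and $(U_i,W_i)=(S_i,T_i)$.

In both cases let $P_i=\Psi(T_i)$, where $\Psi$ is the null distribution function. Given $(U_i,\rho_i)$, the density of $W_i$ is proportional to
$$e^{\theta t}(1-t^2/d)^{(d-3)/2},\qquad |t|<\sqrt d,\tag{2}$$
with $\theta=\theta_i:=\delta_i\rho_i$ (see Lemma 6.1). For $d=\infty$, read (2) as $N(\theta,1)$. Write $\mathsf E_\theta$ for expectation under (2).

After screening, a family may consist mostly of signals, so we must estimate how many nulls it contains. The following functions do this. For $d=\infty$ they are, up to an additive constant, the Fourier kernels of Jin (2008).

**Lemma 2.1.** *For each integer $q\ge1$ and each $d$, there is a function $\kappa_q$, bounded by a constant depending only on $q$, such that*
$$\frac1q\le \mathsf E_\theta\kappa_q(W)-\Big(\frac{\sin q\theta}{q\theta}\Big)^2\le\frac3q\qquad\text{for all }\theta\in\mathbb R.$$

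Fix such functions and put $\Lambda_q=q(1+\|\kappa_q\|_\infty)^2$.

A *design* is a list of integers
$$\Delta=(q,b,r;\ z_1,\dots,z_r;\ k_0^-,k_0^+,\dots,k_r^-,k_r^+),$$
with $q,b,z_2,\dots,z_r\ge1$ and $r,k_j^\pm\ge0$. The levels $(z_1+\dots+z_j)/b$, $1\le j\le r$, cut the line into $r+1$ intervals. These divide the hypotheses, according to $U_i$, into families of sizes $N_0,\dots,N_r$. A member $i$ of family $j$ belongs to the rejection set $\mathcal R(\Delta)$ if
$$P_i<k_j^-/N_j\quad\text{or}\quad 1-P_i<k_j^+/N_j.$$
For this $i$, put $\tau_i=\min\{1,(k_j^-+k_j^+)/N_j\}$.

The *length* of the design is $\ell(\Delta)=2\sum_x\log(3+|x|)$, where $x$ runs over the entries of the list. We estimate the number of false discoveries by
$$\hat V(\Delta)=\max\Big\{0,\ \Big\lfloor\sum_{i=1}^m\tau_i\kappa_q(W_i)+\Lambda_q\big(\ell(\Delta)+\log(1/\eta)\big)\Big\rfloor\Big\},$$
where $0<\eta<\alpha$.

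> **FDR control with MUS testing.** Among the designs with $\hat V(\Delta)\le(\alpha-\eta)|\mathcal R(\Delta)|$, choose one that maximizes $|\mathcal R(\Delta)|-\hat V(\Delta)$, and reject $\mathcal R(\Delta)$. Break ties by a fixed enumeration of the designs. If no design qualifies, reject nothing.

Optimizing thresholds on the data follows Liu (2014), Ignatiadis et al. (2016) and Durand (2019). Protecting the choice by simultaneous bounds follows Genovese and Wasserman (2006).

## 3 Theoretical results

### 3.1 FDR and FDP control

**Theorem 3.1.** *For all $m$, all means and all variances, with probability at least $1-\eta$,*
$$|\mathcal R(\Delta)\cap\mathcal H_0|\le\hat V(\Delta)\quad\text{for every design }\Delta.$$
*Hence MUS satisfies $\mathsf P(\mathrm{FDP}>\alpha-\eta)\le\eta$ and $\mathrm{FDR}\le\alpha$.*

### 3.2 Power comparison

By a *procedure* we mean a possibly randomized function of $(S_i,T_i)_{i\le m}$. In Case I, after reduction by sufficiency, this says only that the decisions do not depend on the unit in which each coordinate is measured. A procedure is *symmetric* if permuting the pairs permutes the law of its decisions. It is *separable* if it rejects $H_{i0}$ exactly when $(S_i,T_i)$ lies in one fixed region.

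For given parameters, define
$$\mathrm{power}^*=\sup\big\{\mathsf ED/m_1:\ \text{symmetric procedures with }\mathsf EV\le\alpha\,\mathsf E(V+D)\big\}.$$
The constraint is imposed only at the true parameters. The competitors may therefore be tailored to the whole list of pairs $(h_i,\delta_i)$. Let $\mathrm{power}^{\rm sep}$ be the same supremum over separable procedures.

Put $\bar\rho_i=(1+\delta_i^2/d)^{1/2}$. The statistic $U_i$ is centered near $\bar u_i=h_i/\bar\rho_i$. Let $\Theta$ be the set of parameters satisfying the following conditions.

**(C1).** $m_1\ge s$, and $|\delta_i|\ge\delta_0$ for all $i\in\mathcal H_1$.

**(C2).** The numbers $\bar u_i$, $i\in\mathcal H_1$, lie in $[-R,R)$, and their integer parts take at most $K$ values. Here $K$ and $R$ are integers with $1\le K\le2R$ and $R\le A\sqrt d$.

The positive constants $\delta_0$ and $A$ are fixed, while $n_1,n_2,s,K,R$ may depend on $m$. Define
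$$\Gamma=K\{m^{1/d}+\log(1+R/K)\}.$$

Nothing is assumed about the null means. There is no upper bound on $|\delta_i|$ or on $m_1$. Condition (C1) asks only that a signal be at least a fixed fraction of its standard error. In (C2), the choice $K=2R$ imposes no clustering. The bound $R\le A\sqrt d$ is void in Case II. In Case I with $n_1\asymp n_2$, it says that the pooled mean of a signal is $O(\sigma_i+|\mu_{i,1}-\mu_{i,2}|)$.

**Theorem 3.2.** *Suppose that $s/\Gamma\to\infty$, $\eta\to0$ and $\log(1/\eta)=o(s)$. Along every sequence of parameters in $\Theta$, the following hold.*

*(i) $\mathrm{power}_{MUS}-\mathrm{power}^*\to0$ in probability.*

*(ii) If symmetric procedures satisfy $\mathsf P(\mathrm{FDP}\le\alpha+\varepsilon)\to1$ along this sequence for every $\varepsilon>0$, then their expected power is at most $\mathrm{power}^*+o(1)$.*

*(iii) $\mathrm{power}^*-\mathrm{power}^{\rm sep}\to0$.*

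Thus MUS is asymptotically most powerful at each parameter of $\Theta$. Part (ii) covers B-H, US, CARS and every other symmetric use of the screening statistics, whenever they control the FDP.

We now show that the condition on $s$ is necessary. Call a sequence of procedures *valid on $\Theta$* if $\sup_\Theta\mathsf P(\mathrm{FDP}>\alpha+\varepsilon)\to0$ for every $\varepsilon>0$. Such procedures may know $\Theta$ and need not be symmetric.

**Theorem 3.3.** *Suppose that $s\to\infty$ and $s=O(\Gamma)$.*

*(i) Let $\log m=O(d)$ and $R\log R=o(m)$. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. For any procedures valid on $\Theta$ and all large $m$, some parameter in $\Theta$ has $\mathrm{power}^*\ge1-\varepsilon$ and $\mathsf E\,\mathrm{power}\le\varepsilon$.*

*(ii) In Case I, let $n$ be fixed and $\delta_0=1$. There is $c_0>0$ such that, for any procedures valid on $\Theta$, some sequence in $\Theta$ has $\liminf\mathrm{power}^*\ge c_0$ and $\mathsf E\,\mathrm{power}\to0$. All null means in this sequence are zero. If $s=o(\Gamma)$, then $c_0$ can be any number below one.*

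Together, the theorems give the following criteria for $s\to\infty$. In each row, MUS with $\eta=\alpha/\log m$ attains the oracle whenever this is possible.

| Sample size | Signal centers | Oracle attainable on $\Theta$, for every $\delta_0$, if and only if |
|---|---|---|
| $n\gtrsim\log m$ | $R\asymp\sqrt{\log m}$, $K=2R$ | $s/\sqrt{\log m}\to\infty$ |
| $n\gtrsim\log m$ | $R\asymp\sqrt{\log m}$, $K$ bounded | $s/\log\log m\to\infty$ |
| $n$ fixed, Case I | any $K,R$ in (C2) | $s/m^{1/(n-1)}\to\infty$ |

## 4 Examples

Theorem 3.2(iii) reduces the optimal power to a Neyman–Pearson calculation in the plane.

**Corollary 4.1.** *Let all null means be zero. Let $m_1=\lceil m^\beta\rceil$ with $0<\beta<1$, and let the signals share one value $(h,\delta)$ with $|\delta|\ge\delta_0$. Put $L=(h^2+\delta^2)^{1/2}$ and $\eta=\alpha/\log m$, and fix $\gamma>0$. Consider two settings.*

*(i) Case II, $L=\sqrt{2\gamma\log m}$, and $\gamma^*=1-\beta$.*

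*(ii) Case I with $n$ and $h/\delta$ fixed, $\beta>1/(n-1)$, $L=m^\gamma$, and $\gamma^*=(1-\beta)/(n-1)$.*

*In both, $\mathrm{power}_{MUS}\to1$ in probability if $\gamma>\gamma^*$, and $\mathrm{power}^*\to0$ if $\gamma<\gamma^*$.*

In (i), the boundary $\delta^2=2(1-\beta)\log m$ of B-H (Liu, 2014, Theorem 3.3) becomes $h^2+\delta^2=2(1-\beta)\log m$. In (ii), a threshold on $|T_i|$ that passes only $O(m_1)$ nulls must be at least of order $m^{(1-\beta)/(n-2)}$. Optimal screening is therefore worth exactly one degree of freedom here, which is a polynomial factor in signal size.

The US procedure can miss the entire gain. In Case II, let $\alpha<1/3$. Give half of the nulls $h_i=0$ and the other half $h_i=4\sqrt{\log m}$. Take $\lceil\sqrt m\rceil$ signals with $(h_i,\delta_i)=(2,\tfrac12)\sqrt{\log m}$. The strip $|S_i/\sqrt{\log m}-2|\le\frac12$ contains almost all signals and $o(1)$ nulls on average, so $\mathrm{power}_{MUS}\to1$.

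With probability tending to one, every threshold on $|S_i|$ leaves each point of the strip in a family of size at least $m/3$. The rejections of B-H in such a family are contained in those of B-H on all hypotheses at level $3\alpha$. By Liu's Theorem 3.3, $\mathrm{power}_{US}\to0$.

## 5 Discussion

Above the threshold $\Gamma$, knowing the list of standardized means gives no asymptotic advantage. Below it, this knowledge can raise the power from nearly zero to nearly one.

The results have limits. We assume normality and independence, whereas Liu (2014) allows other distributions, local dependence and unequal unknown variances when $n$ is large. Our benchmark excludes procedures that borrow strength across the variances, such as those of Ignatiadis and Roquain (2026). When $n\to\infty$ with $n=o(\log m)$, we prove only that $s\gg\Gamma$ is sufficient. Finally, the constants $\Lambda_q$ grow quickly. MUS establishes what is attainable, and a practical version would need sharper calibration.

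## 6 Proof of main results

In Sections 6.1–6.4, $C$ denotes a constant depending at most on $A$.

### 6.1 Distributional facts and proof of Lemma 2.1

Put $t(y)=\sqrt d\tanh(y/\sqrt d)$, or $t(y)=y$ if $d=\infty$, and define $Y_i$ by $W_i=t(Y_i)$. The point $X_i=(U_i,Y_i)$ is a one-to-one function of $(S_i,T_i)$. Let $w_\theta$ be the density of $Y$ under (2), and put $w=w_0$. Then $w_\theta(y)\propto e^{\theta t(y)}w(y)$. For finite $d$,
$$\frac{w(y)}{w(0)}=\cosh^{1-d}(y/\sqrt d),\qquad t'(Y_i)=\cosh^{-2}(Y_i/\sqrt d)=\frac{\chi_i^2}{d\rho_i^2}.\tag{3}$$
We omit the index $i$ in the next lemma.

**Lemma 6.1.** *(i) Given $\rho$, the variables $U$ and $Y$ are independent, $U\sim N(h/\rho,\rho^{-2})$, and $Y$ has density $w_{\delta\rho}$. Each $w_\theta$ is unimodal and at most $4$. For $y\ge0$,*
$$\int_y^\infty w\le\frac{w(y)}{2w(0)}\le\pi w(y).$$

*(ii) We have $\mathsf E\rho^2=\bar\rho^2$, $\mathsf E(\rho-\bar\rho)^2\le4/d$ and $\mathsf P(\rho<x)\le ex^2$. If $|\bar u|\le A\sqrt d$, then $\mathsf P(|U-\bar u|>x)\le C/x$.*

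*(iii) Let $g_h$ be the density of $U$ when $\delta=0$. Then $g_h\le1$, and $g_{h'}/g_h$ is nondecreasing for $h'\ge h$. Also $|(\log g_x)'(u)|\le C$ whenever $|u-x|\le1$.*

*Proof.* The case $d=\infty$ is elementary, so let $d<\infty$.

(i) The variable $d\rho^2$ is the squared length of a $N(\delta e_1,I_d)$ vector independent of $Z$, and $W/\sqrt d$ is the first coordinate of its direction. Given the length, the direction has density proportional to $e^{\delta\rho W}$ with respect to the uniform law. This gives (2) and the conditional laws.

As a function of $t=t(y)$, $w_\theta$ is proportional to $e^{\theta t}(1-t^2/d)^{(d-1)/2}$. This is log-concave in $t$, so $w_\theta$ is unimodal. For $\theta\ge0$ and $\zeta=\tanh(y/\sqrt d)$,
$$(\log w_\theta)'(y)=\theta(1-\zeta^2)-(d-1)\zeta/\sqrt d.$$
At the mode the two terms are equal and at most $\sqrt d$. Over the next unit interval, the first loses at most a fraction $2/\sqrt d$ of its value, and the second grows by at most $1$. So the derivative is at least $-3$ there, and $\max w_\theta\le3/(1-e^{-3})<4$. Negative $\theta$ follows by symmetry.

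The first tail inequality holds because $w$ is symmetric and log-concave, and so has increasing hazard rate. The second follows from $w(y)/w(0)\le(1+y^2/4)^{-1}$, which gives $w(0)\ge1/(2\pi)$.

(ii) The variable $\rho^2$ has mean $\bar\rho^2$ and variance $(2d+4\delta^2)/d^2\le4\bar\rho^2/d$. Also $|\rho-\bar\rho|\le|\rho^2-\bar\rho^2|/\bar\rho$. For $ex^2\le1$, Chernoff's bound gives $\mathsf P(\rho<x)\le\mathsf P(\chi_d^2<dx^2)\le(ex^2)^{d/2}\le ex^2$. Finally, $\rho(U-\bar u)=Z+\bar u(\bar\rho-\rho)$ has second moment at most $1+4A^2$. Splitting on the event $\rho<x^{-1/2}$ gives the last bound.

(iii) Let $k$ be the null density of $\rho$ and $\phi$ the standard normal density. Then $g_h(u)=\int rk(r)\phi(ru-h)\,dr\le1$. This is a noncentral $t$ density, and the family has monotone likelihood ratio (Kruskal, 1954).

We have $k(r)=k(1)r^{d-1}e^{-d(r^2-1)/2}$ with $k(1)\asymp\sqrt d$. Hence $r^2k(r)\le C\sqrt d$ for all $r$, and $rk(r)\ge\sqrt d/C$ for $|r-1|\le1/(2\sqrt d)$. The first bound and $\mathsf E\rho^2=1$ give $|g_x'(u)|\le C\min(1,\sqrt d/|u|)$. For $|u-x|\le1$, integrating over $|r-1|\le\min\{1/|u|,1/(2\sqrt d)\}$ gives $g_x(u)\ge C^{-1}\min(1,\sqrt d/|u|)$. ∎

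*Proof of Lemma 2.1.* Put $\varphi(\theta)=2/q+(\sin q\theta/q\theta)^2$. We need $\sup_\theta|\mathsf E_\theta\kappa_q-\varphi(\theta)|\le1/q$. For $d=\infty$, the function
$$\kappa(t)=\frac2q+\int_{-1}^1(1-|\xi|)e^{2q^2\xi^2}\cos(2q\xi t)\,d\xi$$
has $\mathsf E_\theta\kappa=\varphi(\theta)$. It is continuous and tends to $2/q$ at $\pm\infty$.

The same function works for all large $d$. To see this, let $d\to\infty$ and $\theta\to\theta_0\in[-\infty,\infty]$. If $\theta_0$ is finite, (2) converges to $N(\theta_0,1)$ by dominated convergence. If $\theta_0=\pm\infty$, then $W\to\pm\infty$ in probability, because (2) is stochastically increasing in $\theta$. In both cases $\mathsf E_\theta\kappa-\varphi(\theta)\to0$.

Finitely many $d$ remain. For each of them, we claim that the functions $\theta\mapsto\mathsf E_\theta\kappa$, with $\kappa$ continuous on $[-\sqrt d,\sqrt d]$, are dense among the continuous functions on $[-\infty,\infty]$. Here (2) is a point mass at $\pm\sqrt d$ when $\theta=\pm\infty$.

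If a finite signed measure $\nu$ annihilates these functions, the $\nu$-mixture of the laws (2) is zero. Its atoms show that $\nu\{\pm\infty\}=0$. Its density shows that $\int e^{\theta t}(\mathsf E_0e^{\theta W})^{-1}\nu(d\theta)=0$ for almost every $|t|<\sqrt d$. Uniqueness of Laplace transforms gives $\nu=0$, and the Hahn–Banach theorem proves the claim. ∎

### 6.2 Proof of Theorem 3.1

Condition on $\mathcal G=\sigma(U_i,\rho_i:i\le m)$ and fix a design. The $\tau_i$ are then constants, the $W_i$ are independent, and each null $i$ is rejected with probability $\tau_i$. Put
$$\xi_i=I\{i\in\mathcal R(\Delta)\cap\mathcal H_0\}-\tau_i\kappa_q(W_i).$$
By Lemma 2.1, $\mathsf E(\xi_i\mid\mathcal G)\le-\tau_i/q$, both for nulls and for signals. Also $|\xi_i|\le\Lambda_q$ and $\mathsf E(\xi_i^2\mid\mathcal G)\le\tau_i\Lambda_q/q$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathsf E(e^{\xi_i/\Lambda_q}\mid\mathcal G)\le1$.

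By Markov's inequality, the bound for $\Delta$ fails with probability at most $\eta e^{-\ell(\Delta)}$. Every design has at least five entries, and $\sum_{x\in\mathbb Z}(3+|x|)^{-2}<0.7$. Hence $\sum_\Delta e^{-\ell(\Delta)}\le\sum_{j\ge5}0.7^j<1$, and a union bound finishes the proof. ∎

### 6.3 An upper bound for symmetric procedures

Fix a parameter in $\Theta$ and an integer $p\ge2$. Put $M=\lceil m^{1/d}\rceil$. Call a signal $j$ *strong* if $\bar\rho_j>pM$ and *weak* otherwise. Let $s_*$ be the number of strong signals.

Let $\mathcal U$ be the union of the intervals $[\lfloor\bar u_j\rfloor-p,\lfloor\bar u_j\rfloor+p+1)$, $j\in\mathcal H_1$. By Lemma 6.1(ii), $\mathsf P(U_j\notin\mathcal U)\le C/p$ for every signal. Divide $\mathcal U$ into *blocks* $H$ of length $1/(p^2M)$, and each block into $p$ equal *columns* $I$. There are at most $3KMp^4$ columns.

Let $f_j$ be the density of $X_j$, and abbreviate $g_{h_k}$ to $g_k$ for $k\in\mathcal H_0$. Put
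$$f_I(y)=\sum_{j\text{ weak}}\int_If_j(u,y)\,du,\qquad G_I=\sum_{k\in\mathcal H_0}\int_Ig_k,\qquad \mathcal A_{I,c}=\{y:f_I(y)>cG_Iw(y)\}.$$
For $c>0$ define
$$D_m(c)=\frac1{m_1}\Big(s_*+\sum_I\int_{\mathcal A_{I,c}}f_I\Big),\qquad V_m(c)=\frac1{m_1}\sum_IG_I\int_{\mathcal A_{I,c}}w.$$
Both are nonincreasing in $c$, and $cV_m(c)\le D_m(c)\le1$.

**Proposition 6.1.** *For every symmetric procedure and every $c\ge1/p$,*
$$\mathsf ED-c\,\mathsf EV\le m_1\{D_m(c)-cV_m(c)\}+Cm_1/p+CcKMp^8.$$

We use the following form of the argument of Feldman, McMillan and Talwar (2021).

**Lemma 6.2.** *Let $\Xi$ be the unordered collection of finitely many independent points. Suppose that the law of the $l$-th point dominates $\omega_l(\nu_0+\nu_1)/2$, where $\nu_0,\nu_1$ are probability measures and $\omega_l\ge0$. Add an independent point from $\nu_0$, or one from $\nu_1$. The two resulting collections are within total variation distance $(\sum_l\omega_l)^{-1/2}$.*

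*Proof.* With probability $\omega_l$, declare point $l$ a clone and draw it from $\nu_0$ or $\nu_1$ by a fair coin. Otherwise draw it from the residual law. Condition on the set of clones, of size $N$, and on the other points. The two collections are then obtained by the same kernel from $\mathrm{Bin}(N,\frac12)$ and from $\mathrm{Bin}(N,\frac12)+1$. The distance between these laws is the largest binomial probability, which is at most $(N+1)^{-1/2}$. Finally,
$$\mathsf E(N+1)^{-1}=\int_0^1\prod_l(1-\omega_lx)\,dx\le\Big(\sum_l\omega_l\Big)^{-1},$$
and Jensen's inequality applies. ∎

*Proof of Proposition 6.1.* Divide the $y$-axis into *rows* $J=[l/p,(l+1)/p)$, $l\in\mathbb Z$. Let $J'$ be the neighbor of $J$ farther from zero. A *cell* is a product $B=I\times J$.

*Step 1: making the signals uniform on cells.* For a weak signal $j$ and a cell $B=I\times J$ with $I\subset H$, put
$$\pi_j(B)=|B|\inf_{H\times(J\cup J')}f_j,\qquad F(B)=\sum_{j\text{ weak}}\pi_j(B).$$
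The value $F(B)$ is the same for all $p$ cells of $H\times J$, and $F(B)\le\int_{J'}f_I$.

Given $\rho_j$, the density of $X_j$ is a product of two unimodal densities, with total variations at most $2\rho_j$ and $8$. Replacing the factors by their infima over $H$ and over $J\cup J'$ loses mass at most $2\rho_j/(p^2M)+16/p$. Since $\mathsf E\rho_j\le pM$ and $\mathsf P(U_j\notin\mathcal U)\le C/p$,
$$1-C/p\le\sum_B\pi_j(B)\le1.$$

We may therefore generate each weak signal as follows. With probability $\pi_j(B)$ it receives the label $B$ and is uniform on $B$. With the remaining probability it is unlabeled and drawn from a residual law. Let $n_B$ count the labels equal to $B$. Then $\mathsf En_B=F(B)$ and $\mathsf{Var}\,n_B\le F(B)$. In Steps 2 and 3 we condition on the labels; the points remain independent.

*Step 2: a missing signal looks like a missing null.* Let $\Xi_{-i}$ be the unordered collection of all points except $X_i$. For a null $k$ put
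$$\omega_k(B)=|B|\inf_Ig_k\,\inf_Jw,\qquad \omega(B)=\sum_{k\in\mathcal H_0}\omega_k(B).$$
Order the nulls so that $h_k$ is nondecreasing. Call $k$ *good* for $B$ if the nulls before it and the nulls after it each have total weight at least $p^2$. Each weight is at most one. So the total weight $\omega^{\rm g}(B)$ of the good nulls is at least $\omega(B)-4p^2$.

We claim that if $j$ has label $B$ and $k$ is good for $B$, then
$$\mathrm{TV}(\Xi_{-j},\Xi_{-k})\le\sqrt2/p.\tag{4}$$
Both collections contain all points other than $X_j$ and $X_k$. The first adds $X_k$, and the second adds a point from the uniform law $\nu_B$ on $B$.

Fix $x\in I$. Write the law of $X_k$ as $\beta\nu^-+(1-\beta)\nu^+$, where $\nu^-$ and $\nu^+$ are its conditional laws given $U_k\le x$ and $U_k>x$. If $l$ precedes $k$, Lemma 6.1(iii) gives
$$g_l(u)\ge\frac{g_l(x)}{g_k(x)}\,g_k(u)\ge\omega_l(B)\,g_k(u)\qquad\text{for all }u\le x.$$
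Thus the law of $X_l$ dominates $\beta\omega_l(B)\nu^-$. It also dominates $\omega_l(B)\nu_B$, and hence $\beta\omega_l(B)(\nu^-+\nu_B)/2$. By Lemma 6.2, replacing a point from $\nu^-$ by a point from $\nu_B$ changes the law of the collection by at most $1/(p\sqrt\beta)$.

The nulls after $k$ treat $\nu^+$ in the same way. The total distance is at most $(\sqrt\beta+\sqrt{1-\beta})/p$, which proves (4).

*Step 3: using symmetry.* A symmetric procedure rejects $H_{i0}$ with probability $\psi(X_i,\Xi_{-i})$, for one function $\psi$ with values in $[0,1]$. All signals with label $B$ have the same rejection probability $r_B$, which is the average of $\mathsf E\psi(z,\Xi_{-j})$ over $z\in B$. If $n_B\ge1$, (4) shows that a good null $k$ falls in $B$ and is rejected with probability at least $\omega_k(B)(r_B-\sqrt2/p)_+$.

So $B$ contributes at most $\sqrt2\,n_B/p+(n_B-c\omega^{\rm g}(B))_+$ to the conditional mean of $D-cV$. Counting all strong and unlabeled signals as rejected, and averaging over the labels, we obtain
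$$\mathsf ED-c\,\mathsf EV\le s_*+Cm_1/p+\sum_B\mathsf E\big(n_B-c\omega^{\rm g}(B)\big)_+.\tag{5}$$

*Step 4: removing the fluctuations.* Call $B$ *heavy* if $\omega(B)\ge4p^3$, and *light* otherwise. Write $F=F(B)$ and $z=c\omega(B)$.

For a heavy cell, $z\ge4p^2$ and $c\omega^{\rm g}(B)\ge(1-1/p)z$. Its term in (5) is thus at most $F/p+\mathsf E(n_B-z)_+$. Moreover,
$$\mathsf E(n_B-z)_+\le(F-z)_++F/p.$$
If $F\ge z/2$, this follows from $\mathsf E|n_B-F|\le\sqrt F\le F/p$. If $F<z/2$, it follows from $(n_B-z)_+\le(n_B-F)^2/\{4(z-F)\}$.

For a light cell, the term is at most $F\le(F-z)_++c\omega(B)$. In each half of a column, $\omega(B)$ is proportional to $\inf_Jw$, which decreases outward. By the tail bound in Lemma 6.1(i), the light cells there have total weight at most $Cp$ times that of the first one, and so at most $Cp^4$. Summing over columns, the sum in (5) is at most
$$\sum_B\big(F(B)-c\omega(B)\big)_++2m_1/p+CcKMp^8.\tag{6}$$

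*Step 5: replacing infima by averages.* The null density may change by a large factor within a column, so we use monotonicity. Fix $H$ and $J$. Let $F$ be the common value of $F(B)$, and put $w_{J'}=\int_{J'}w\le|J|\inf_Jw$.

By Lemma 6.1(iii), some density $g_*$ in the null family varies by a factor at most $e^{C/p}$ on $H$, and each $g_k/g_*$ is monotone. So $\tilde g_k=(\inf_Hg_*)\,g_k/g_*$ is monotone and satisfies $\tilde g_k\le g_k\le e^{C/p}\tilde g_k$ on $H$. Split the sum $c|I|w_{J'}\sum_k\tilde g_k$ into its nondecreasing terms, with sum $\varphi_1$, and its remaining terms, with sum $\varphi_2$. For a column $I=[x,x')\subset H$,
$$c\omega(B)\ge\varphi_1(x)+\varphi_2(x'),\qquad \varphi_1(x')+\varphi_2(x)\ge e^{-C/p}cG_Iw_{J'}.$$

Put $\bar\varphi_i=\min(\varphi_i,F)$. The difference between $(F-\varphi_1(x)-\varphi_2(x'))_+$ and $(F-\varphi_1(x')-\varphi_2(x))_+$ is at most
$$\{\bar\varphi_1(x')-\bar\varphi_1(x)\}+\{\bar\varphi_2(x)-\bar\varphi_2(x')\}.$$
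Over the $p$ columns of $H$ these terms telescope to at most $2F$, which is a fraction $2/p$ of the sum of $F(B)$ over $H\times J$. Removing the factor $e^{-C/p}$ costs at most $CF/p$ per cell. Therefore
$$\sum_B\big(F(B)-c\omega(B)\big)_+\le\frac{Cm_1}p+\sum_B\big(F(B)-cG_Iw_{J'}\big)_+\le\frac{Cm_1}p+\sum_I\int(f_I-cG_Iw)_+.$$
The last step uses $F(B)\le\int_{J'}f_I$ and the fact that $J\mapsto J'$ is injective. The last sum equals $m_1\{D_m(c)-cV_m(c)\}-s_*$. Combining this with (5) and (6) proves the proposition. ∎

### 6.4 Proof of Theorem 3.2

**Lemma 6.3.** *Each $\mathcal A_{I,c}$ is the complement of an interval. Moreover, $D_m(c)-D_m((1+\varepsilon)c)$ is bounded by a quantity that depends only on $\varepsilon$ and $\delta_0$ and tends to zero as $\varepsilon\to0$.*

*Proof.* By Lemma 6.1(i),
$$f_I(y)=\sum_{j\text{ weak}}\mathsf E\big[w_{\theta_j}(y);\,U_j\in I\big]=w(y)L_I(t(y)),$$
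where $L_I$ is a positive mixture of the functions $e^{\theta t}$. So $L_I$ is convex, which gives the first claim. It also shows that $\mathcal A_{I,c}\setminus\mathcal A_{I,(1+\varepsilon)c}$ consists of at most two intervals.

Let $\gamma=\varepsilon^{1/5}\le1$. Since $w_\theta\le4$, the parts of these intervals within $\gamma$ of an endpoint carry weak-signal mass at most $16\gamma m_1$ in total.

Let $y$ be any other point of the intervals. Within distance $\gamma$ of $y$, we have $t'\ge e^{-2/\sqrt d}\,t'(y)\ge t'(y)/5$. So $L_I$ is at most $(1+\varepsilon)L_I(t(y))$ at both points $t(y)\pm\gamma t'(y)/5$. Taking the second difference and using $e^x+e^{-x}-2\ge x^2$, we get
$$\sum_{j\text{ weak}}\mathsf E\big[(\theta_j\gamma t'(y)/5)^2w_{\theta_j}(y);\,U_j\in I\big]\le2\varepsilon f_I(y).$$
Integrate and sum over $I$. The expected number of weak signals at such points with $|\theta_j|t'(Y_j)\ge\gamma$ is at most $50\varepsilon m_1/\gamma^4=50\gamma m_1$.

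It remains to see that $\mathsf P(|\theta_j|t'(Y_j)<\gamma)\to0$ uniformly as $\gamma\to0$. For $d=\infty$ the variable equals $|\delta_j|\ge\delta_0$. For finite $d$, (3) shows that it equals $(\chi_j^2/d)(|\delta_j|/\rho_j)$. The first factor is bounded away from zero in probability, uniformly in $d\ge2$. So is the second, because $\mathsf E\rho_j^2/\delta_j^2\le\delta_0^{-2}+1$. ∎

Now fix a sequence of parameters in $\Theta$. Below, $C_p\ge p^8$ denotes a sufficiently large number depending only on $p$. Let $p=p_m\to\infty$ so slowly that
$$C_p\big\{\sqrt{\Gamma/s}+\log(1/\eta)/s\big\}\to0.\tag{7}$$
Since $KM\le2\Gamma$, the error in Proposition 6.1 is then $o(m_1)$ for every fixed $c$.

It suffices to prove the theorem along a further subsequence of any subsequence. By Helly's theorem, we may assume that $D_m\to D_\infty$ and $V_m\to V_\infty$ pointwise on $(0,\infty)$. By Lemma 6.3, $D_\infty$ is continuous. Put
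$$\Pi=\sup\{D_\infty(c):\ V_\infty(c)<aD_\infty(c)\},\qquad\sup\emptyset=0.$$

*Step 1: no symmetric procedure exceeds $\Pi$.* Consider symmetric procedures with $\mathsf EV\le a\,\mathsf ED+o(m_1)$. Suppose that $\mathsf ED/m_1$ has a limit point $D^*>\Pi$. Proposition 6.1 gives
$$(1-ca)D^*\le D_\infty(c)-cV_\infty(c)\qquad\text{for all }c>0.\tag{8}$$
In particular, $D_\infty(0+)\ge D^*$. For $c>1/a$, the inequality $cV_\infty\le D_\infty$ shows that $D_\infty(c)\le\Pi$. By continuity, there is $c<1/a$ with $\Pi<D_\infty(c)<D^*$. For this $c$, (8) gives $V_\infty(c)<aD_\infty(c)$, contradicting the definition of $\Pi$. Hence $\limsup\mathsf ED/m_1\le\Pi$, and so $\limsup\mathrm{power}^*\le\Pi$.

For procedures as in (ii), truncate by rejecting nothing when $|\mathcal R|>2m_1/(1-\alpha)$. This preserves symmetry and changes the output with probability $o(1)$. The truncated procedures have $|\mathcal R|=O(m_1)$, and therefore $\mathsf EV\le a\,\mathsf ED+o(m_1)$. So the expected power is again at most $\Pi+o(1)$.

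*Step 2: separable procedures attain $\Pi$.* Fix $c$ with $V_\infty(c)<aD_\infty(c)$. Let $\mathcal A$ be the union of the sets $I\times\mathcal A_{I,c}$ and the region $\{\min(P,1-P)<M/m\}$.

Strong signals exist only for finite $d$. By Lemma 6.1(ii) and Markov's inequality, a strong signal has $\rho_j\ge pM/2$ and $\chi_j^2/d\le p^2/4$ with probability at least $1-C/p^2$. On this event, (3) and Lemma 6.1(i) give
$$\min(P_j,1-P_j)\le\tfrac12M^{1-d}<M/m.$$
Hence the expected number of signals in $\mathcal A$ is at least $m_1\{D_\infty(c)-o(1)\}$. The expected number of nulls is $m_1V_m(c)+O(M)=m_1\{V_\infty(c)+o(1)\}$. Thus $\liminf\mathrm{power}^{\rm sep}\ge\Pi$. With Step 1, both $\mathrm{power}^*$ and $\mathrm{power}^{\rm sep}$ tend to $\Pi$. This proves (ii) and (iii).

*Step 3: MUS attains $\Pi$.* Keep the same $c$. Form a design $\Delta$ with $q=p$ and $b=p^3M$, whose levels are the endpoints of the columns. If family $j$ corresponds to a column $I$, let $a_j^\pm$ be the null probabilities of two disjoint tails forming $\mathcal A_{I,c}$. For the other families put $a_j^\pm=0$. Set
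$$k_j^\pm=\lceil N_j(a_j^\pm+M/m)\rceil.$$
This design is $\mathcal G$-measurable and almost surely rejects every point in $\mathcal A$. By Chebyshev's inequality,
$$|\mathcal R(\Delta)|\ge m_1\{D_\infty(c)+V_\infty(c)\}-o_{\mathsf P}(m_1).\tag{9}$$

There are at most $Q=10KMp^4=o(m_1)$ entries $k_j^\pm$. Rounding and the terms $M/m$ add at most $Q+2M$ to their sum. Without these terms, $\sum_{i\in\mathcal H_0}\tau_i$ would be a sum of independent variables in $[0,1]$ with mean $m_1V_m(c)$. Hence
$$\sum_{i\in\mathcal H_0}\tau_i\le m_1V_\infty(c)+o_{\mathsf P}(m_1),\qquad \Sigma:=\sum_j(k_j^-+k_j^+)=O_{\mathsf P}(m_1).$$

By Lemma 2.1, the conditional mean of $\sum_i\tau_i\kappa_p(W_i)$ given $\mathcal G$ is at most
$$\Big(1+\frac3p\Big)\sum_{i\in\mathcal H_0}\tau_i+\sum_{j\in\mathcal H_1}\Big(\frac3p+\min\{1,(p\delta_0\rho_j)^{-2}\}\Big).$$
The second sum is $o_{\mathsf P}(m_1)$ by Lemma 6.1(ii). The conditional variance is at most $\|\kappa_p\|_\infty^2\Sigma=o_{\mathsf P}(m_1^2)$ by (7).

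It remains to bound the length. By concavity, the entries $k_j^\pm$ contribute at most $2Q\log(3+\Sigma/Q)\le C(Q+\sqrt{Q\Sigma})$. All but at most $K$ of the $z_j$ equal one. The absolute values of the remaining ones sum to at most $3b(R+p+1)$, so they contribute at most $2K\log\{3+3b(R+p+1)/K\}$. Since $\Lambda_p$ is bounded uniformly in $d$, (7) gives
$$\Lambda_p\{\ell(\Delta)+\log(1/\eta)\}\le C_p\{\Gamma+\sqrt{\Gamma\Sigma}+\log(1/\eta)\}=o_{\mathsf P}(m_1).$$

We conclude that $\hat V(\Delta)\le m_1V_\infty(c)+o_{\mathsf P}(m_1)$. Because $V_\infty(c)<\alpha\{D_\infty(c)+V_\infty(c)\}$, (9) shows that $\Delta$ qualifies with probability tending to one. On the event of Theorem 3.1, the selected design $\hat\Delta$ then satisfies
$$D\ge|\mathcal R(\hat\Delta)|-\hat V(\hat\Delta)\ge|\mathcal R(\Delta)|-\hat V(\Delta)\ge m_1D_\infty(c)-o_{\mathsf P}(m_1).$$
Thus $\mathrm{power}_{MUS}\ge\Pi-o_{\mathsf P}(1)$. MUS is symmetric and controls the FDP, so its expected power is at most $\Pi+o(1)$ by Step 1. These two facts prove (i). ∎

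### 6.5 Proof of Theorem 3.3

*Proof of (i).* Here $m^{1/d}=O(1)$, so $s=O(K\log(2+R/K))=O(R)$. Thus $R\to\infty$ and $d\to\infty$. For large constants $L$ and $G_0$, put
$$K'=\min\{K,s,\lfloor R/(2LG_0)\rfloor\},\qquad G=\lfloor R/(2LK')\rfloor\ge G_0,\qquad b=\lceil s/K'\rceil.$$
For each of the three possible values of $K'$, we have $b\le C_1\log G$, where $C_1$ does not depend on $m$. Choose $\delta_0\le1$ with $C_1\delta_0^2\le\varepsilon/8$.

Place a cluster of $b$ hypotheses at each of $h=L,2L,\dots,K'GL$. This uses $O(R\log R)=o(m)$ hypotheses. The others are null, with $h=-\sqrt{2\log m}$. Divide the clusters into $K'$ groups of $G$. Independently in each group, choose one cluster uniformly and give its members $\delta=\delta_0$. All other clusters are null. Every resulting parameter lies in $\Theta$ and has $m_1=bK'$.

The oracle can reject whenever $U_i$ is within $L/2$ of a chosen location. Since $|\bar u_i-h_i|\le R/d\to0$, each signal is found with probability at least $1-C/L$. For a null in a cluster and $d\ge4$,
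$$\mathsf E(U-h)^2=\mathsf E\rho^{-2}+h^2\,\mathsf E(\rho^{-1}-1)^2\le2+\frac{2h^2}{d-2}\le C.$$
So a null at distance $kL$ from a chosen location enters its window with probability at most $C/(kL)^2$. Each remaining null has $\mathsf P(U>0)\le1/m$. Therefore $\mathsf EV\le Cm_1/L^2+1$, and $\mathrm{power}^*\ge1-\varepsilon$ for large $L$ and $m$.

Now take valid procedures, truncated as in Section 6.4 so that $V\le2m_1/(1-\alpha)$. Fix a group. Let $\mathsf P_l$ be the law of the data given that its cluster $l$ is chosen, averaged over the other groups. By (1), the Kullback–Leibler divergence between $\mathsf P_l$ and $\mathsf P_{l'}$ is at most $b\delta_0^2$. For $i$ in cluster $l$ and $l'\ne l$, the Donsker–Varadhan inequality gives
$$\tfrac12(\log G)\,\mathsf P_l(i\in\mathcal R)\le b\delta_0^2+\sqrt G\,\mathsf P_{l'}(i\in\mathcal R).$$
Average over $l'\neq l$, sum over the $Gm_1$ clustered hypotheses, and divide by $G$. With expectations that include the prior,
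$$\tfrac12(\log G)\,\mathsf ED\le m_1b\delta_0^2+\frac{\sqrt G}{G-1}\,\mathsf EV.$$
If $G_0$ is large enough in terms of $\varepsilon$ and $\alpha$, this gives $\mathsf ED/m_1\le\varepsilon/2$. Truncation changes the expected power by $o(1)$, so some parameter in the support of the prior has the stated property.

*Proof of (ii).* Now $\Gamma\asymp m^{1/d}$, and constants may depend on $n$. After a rotation and scaling, the data for coordinate $i$ form a $N((h_i,\delta_i,0,\dots,0),I_n)$ vector. Let $x_i$ be its direction, a point of the $d$-dimensional unit sphere. The pair $(S_i,T_i)$ is equivalent to the first two coordinates of $x_i$. When both means are zero, $x_i$ is uniform.

Put $L=Bm^{1/d}$ and $s'=\min(s,c_1m^{1/d})$, where $B$ is large and $c_1$ is small. Assign the parameters independently over $i$:

- With probability $2s'/m$, the signal is *far*: $(h,\delta)$ is uniform on the arc $h^2+\delta^2=L^2$, $0\le h<\delta/\sqrt d$.
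- With probability $2(s-s')/m$, the signal is *near*: $(h,\delta)=(0,1)$.
- Otherwise $(h,\delta)=(0,0)$.

With probability tending to one there are $(2+o(1))s$ signals, of which $(2+o(1))s'$ are far. Every signal has $\bar u\in[0,1)$, so these parameters lie in $\Theta$.

The oracle can reject when $x_i$ is within distance $\sqrt B/L$ of the mean direction of some far signal. This rule depends only on $(S_i,T_i)$. A far signal is found whenever its noise vector has length at most $\sqrt B/2$, which has probability at least $1-4n/B$. Each cap contains on average at most $Cm(\sqrt B/L)^d=CB^{-d/2}$ nulls. So for large $B$, the parameters above satisfy
$$\mathrm{power}^*\ge(1-4n/B)\,s'/s-o(1).\tag{10}$$

Next we bound the likelihood ratios under the prior. If a vector has density $f$, its direction has density $C\int_0^\infty r^df(rx)\,dr$ with respect to the uniform law. For a mean $v$ of length $L$,
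$$e^{-|z-v|^2/2}\le e^{-(|z|-L)^2/4}\,e^{-|z-v|^2/4}.\tag{11}$$
The average of the last factor over the arc is at most $C/L$, because a ball of radius $t$ meets the circle in length at most $2\pi t$. Hence the direction of a far signal has density at most $CL^{d-1}$. That of a near signal has density at most $C$.

By independence, the posterior odds that any given hypothesis is false are therefore always at most
$$C(s'L^{d-1}+s)/m\le Cc_1B^{d-1}+o(1)\le1/(2a),$$
if $c_1$ is small enough. So every procedure has $\mathsf ED\le\mathsf EV/(2a)$ under the prior.

Take valid procedures and reject nothing when $|\mathcal R|>6s/(1-\alpha)$. This changes the output with probability $o(1)$ and gives $\mathsf EV\le a\,\mathsf ED+o(s)$. The two inequalities imply $\mathsf ED=o(s)$. Hence the expected power tends to zero along some sequence of parameters in $\Theta$ satisfying (10). Finally, $\liminf s'/s>0$, and $s'=s$ eventually if $s=o(\Gamma)$. ∎

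### 6.6 Proof of Corollary 4.1

Theorem 3.2 applies with $K=1$ and $s=m_1$, so it suffices to find the limit of $\mathrm{power}^{\rm sep}$. A separable procedure satisfying the constraint has null rejection probability $O(m^{\beta-1})$. Conversely, any region with null probability $o(m^{\beta-1})$ and power tending to one satisfies the constraint.

In (i), the Neyman–Pearson lemma shows that the best power at size $\xi$ is $\Phi(L+\Phi^{-1}(\xi))$, where $\Phi$ is the standard normal distribution function. This gives both claims.

In (ii), the cap of radius $(\log m)/L$ around the signal direction has power tending to one and null probability at most $C(\log m)^dL^{-d}$. This settles $\gamma>\gamma^*$. By (11), the direction of a signal has density at most $CL^d$ with respect to the null law. For $\gamma<\gamma^*$, the power is therefore $O(L^dm^{\beta-1})=o(1)$. ∎
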